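\documentclass[aps,nopacs,nokeys,11pt,a4paper,notitlepage]{revtex4}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Esq}{E_{\mathrm{sq}}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}

\begin{document}

\title{A partial transpose remainder term for strong subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove an approximate form of the fact that the two ends of a quantum Markov chain are unentangled. For every finite-dimensional state $\rho_{ABC}$, many copies of $\rho_{AB}$ are exponentially close to a Hermitian, not necessarily positive, operator whose logarithmic negativity per copy is at most $\frac12 I(A:B|C)$ plus an arbitrarily small constant. The factor $\frac12$ is optimal. It follows that the squashed entanglement is at least the tempered negativity, and that it is a strong converse rate for entanglement distillation, even by PPT operations. We thereby determine the squashed entanglement of the antisymmetric state in every even dimension. We also show that for two parts of a random pure state on three systems of equal, large dimension, it is with high probability half the mutual information, up to a doubly logarithmic term.
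\end{abstract}

\maketitle

\section{Introduction}

Let $S(\rho)=-\Tr\rho\log\rho$ be the von Neumann entropy. The central fact about the entropies of the parts of a composite system is strong subadditivity, due to Lieb and Ruskai \cite{LR73}:
\begin{equation}
I(A:B|C):=S(AC)+S(BC)-S(C)-S(ABC)\geq 0. \tag{SSA}\label{SSA}
\end{equation}
The states for which equality holds were classified by Hayden, Jozsa, Petz and Winter \cite{HJPW04}. In such a state $C$ carries a classical label, given which $A$ and $B$ are independent. In particular $\rho_{AB}$ is separable.

This classification underlies the constrained entropy inequalities of Linden and Winter \cite{LW05} and of Cadney, Linden and Winter \cite{CLW12}. They assume that several conditional mutual informations vanish, extract the classical label, and then argue as one would for random variables. Their conclusions therefore apply only on the boundary of Pippenger's cone \cite{Pip03}. Linden and Winter already pointed to the missing ingredient, a structure theorem for states whose conditional mutual information is merely small. Entropy inequalities are homogeneous and hold in all dimensions, so one wants an error which is linear in $I(A:B|C)$ and free of dimension factors.

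The obvious candidates for such a theorem are false. A state with small $I(A:B|C)$ may be far from all exact Markov chains, and $\rho_{AB}$ may be far from all separable states \cite{ILW08,CSW12}. Nor can classical methods simply be taken over: Collins \cite{Col26} has shown that overlapping marginals cannot in general be made typical simultaneously, and Fanizza \cite{Fan26} and Sun \cite{Sun26} have found quantum violations of a balanced classical inequality. Among the positive results are the recovery theorem of Fawzi and Renner \cite{FR15}, and the bounds of Brand\~ao, Christandl and Yard \cite{BCY11} and of Li and Winter \cite{LiW14}, which say that $\rho_{AB}$ looks separable to one-way LOCC measurements. One also knows that $\frac12I(A:B|C)$ bounds the entanglement distillable by LOCC, and so the coherent information \cite{CW04,CL12}.

Here we show that one consequence of the exact theorem, positivity of the partial transpose, does have an asymptotic approximate version of the desired kind, and we find the optimal constant. The result is an unconstrained strengthening of \eqref{SSA}. Its remainder term is not a combination of entropies, so we stop short of a new linear inequality. The remainder is, however, strong enough to evaluate the squashed entanglement in two cases where, to our knowledge, it was not known: the antisymmetric state in even dimension \cite{CSW12}, and generic mixed states \cite{HLW06}.

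The paper is arranged as follows. Section \ref{notation} fixes notation. In section \ref{result} we prove the approximation theorem and deduce the remainder terms and a strong converse. Section \ref{independence} shows that the bounds are sharp and compares them with earlier ones. Section \ref{variations} gives other forms of the inequality, together with a limitation, and section \ref{discussion} lists open problems.

\section{Entropy Inequalities and the Partial Transpose}\label{notation}

All Hilbert spaces are finite-dimensional and logarithms are to base 2. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A subscript on an operator denotes its partial trace onto the systems named, and $S(A|C)=S(AC)-S(C)$. If $\psi_{ABCE}$ purifies $\rho_{ABC}$, then $S(AE)=S(BC)$ and $S(E)=S(ABC)$, so that
\begin{equation}\label{dual}
I(A:B|C)=S(A|C)+S(A|E).
\end{equation}

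The partial transpose of an operator on $AB$ is defined by $\bra{a,b'}X^\Gamma\ket{a',b}=\bra{a,b}X\ket{a',b'}$. It commutes with taking adjoints and tensor products. It also satisfies $\Tr XY=\Tr X^\Gamma Y^\Gamma$, whence
\begin{equation}\label{holder}
|\Tr XY|\leq\|X^\Gamma\|\,\|Y^\Gamma\|_1 .
\end{equation}
The quantity $\log\|\rho^\Gamma\|_1$ is the \emph{logarithmic negativity} \cite{VW02}, which vanishes on separable states. On $\mathbb{C}^d\otimes\mathbb{C}^d$ the maximally entangled state $\Phi_d$ and the swap operator $F$ are related by $F^\Gamma=d\,\Phi_d$.

By a \emph{remainder term} for \eqref{SSA} we mean a lower bound on $I(A:B|C)$ which depends only on $\rho_{AB}$. The best possible one is twice the \emph{squashed entanglement} \cite{CW04},
\begin{equation}
\Esq(A:B)=\inf\ \tfrac12 I(A:B|C),
\end{equation}
where the infimum runs over all extensions $\rho_{ABC}$ of $\rho_{AB}$. The dimension of $C$ is unbounded, which makes lower bounds hard to obtain; see \cite{FF22} for a numerical approach.

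We shall compare $\Esq$ with two notions defined through the partial transpose. The first is the (logarithmic) \emph{tempered negativity} of Lami and Regula \cite{LR23}, which can be written as the semidefinite program
\begin{equation}\label{tempered}
E_\tau(A:B)=-\log\min\bigl\{\|T^\Gamma\| \;:\; T=T^\dagger,\ \|T\|\leq1,\ \Tr T\rho_{AB}=1\bigr\}.
\end{equation}
They proved that it is a lower bound on the entanglement cost. The second is distillation by \emph{PPT operations} \cite{Rai01}. These are the bipartite channels $\Lambda$ for which $X\mapsto\Lambda(X^\Gamma)^\Gamma$ is again a channel. They include every LOCC protocol, but they can also create entanglement. Thus $\Esq$ is not monotone under them, and the usual argument that $\Esq$ bounds distillation rates does not apply.

\section{Main Result}\label{result}

The following is our approximate structure theorem.

\begin{thm}\label{main}
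Let $\rho_{ABC}$ be any state and let $\delta>0$. There are a constant $c>0$, depending on $\rho$ and $\delta$, and Hermitian operators $\sigma_n$ on $A^nB^n$, such that for all $n\geq 1$
\begin{equation}
\bigl\|\sigma_n-\rho_{AB}^{\otimes n}\bigr\|_1\leq 6\cdot2^{-cn}
\qquad\text{and}\qquad
\frac1n\log\bigl\|\sigma_n^\Gamma\bigr\|_1\leq\frac12I(A:B|C)_\rho+\delta .
\end{equation}
\end{thm}

The proof rests on a piece of linear algebra, which we give first. It concerns two vectors on $ABCE$, one expanded across the cut $AC:BE$ and the other across the cut $BC:AE$.

\begin{prop}\label{crossing}
Let $\ket{\phi}=\sum_i\ket{u_i}_{AC}\ket{v_i}_{BE}$ and $\ket{\chi}=\sum_j\ket{w_j}_{BC}\ket{x_j}_{AE}$, for arbitrary finite families of vectors. Put $U=\sum_i\proj{u_i}$, and define $V$, $W$, $X$ in the same way from the $v_i$, $w_j$, $x_j$. Then the operator $K=\Tr_{CE}\ket{\phi}\!\bra{\chi}$ satisfies
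\begin{equation}
\|K^\Gamma\|_1^2\leq\Tr(U_CW_C)\,\Tr(V_EX_E).
\end{equation}
\end{prop}

\begin{proof}
Write $u_i(a,c)$ for the coordinates of $\ket{u_i}$ in a product basis, and likewise for the other vectors. Define vectors $\ket{\alpha_{ij}}$ and $\ket{\beta_{ij}}$ on $AB$ by
\begin{equation}
\alpha_{ij}(a,b)=\sum_c u_i(a,c)\,\overline{w_j(b,c)},\qquad
\beta_{ij}(a,b)=\sum_e x_j(a,e)\,\overline{v_i(b,e)} .
\end{equation}
Then
\begin{equation}
\bra{a,b}K\ket{a',b'}
=\sum_{i,j,c,e}u_i(a,c)\,v_i(b,e)\,\overline{w_j(b',c)}\;\overline{x_j(a',e)}
=\sum_{i,j}\alpha_{ij}(a,b')\,\overline{\beta_{ij}(a',b)} ,
\end{equation}
which says that $K^\Gamma=\sum_{i,j}\ket{\alpha_{ij}}\!\bra{\beta_{ij}}$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}
\|K^\Gamma\|_1^2\leq\Bigl(\sum_{i,j}\|\alpha_{ij}\|^2\Bigr)\Bigl(\sum_{i,j}\|\beta_{ij}\|^2\Bigr).
\end{equation}
The first factor is
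\begin{equation}
\sum_{c,c'}\Bigl(\sum_{i,a}u_i(a,c)\overline{u_i(a,c')}\Bigr)\Bigl(\sum_{j,b}w_j(b,c')\overline{w_j(b,c)}\Bigr)
=\sum_{c,c'}\bra{c}U_C\ket{c'}\bra{c'}W_C\ket{c}=\Tr(U_CW_C).
\end{equation}
By the same calculation the second is $\Tr(V_EX_E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The argument has three parts:
\begin{enumerate}[(1)]
\item Purify the state and approximate its $n$-th power twice, once for each of the two conditional entropies in \eqref{dual}.
\item Use one approximation as a ket and the other as a bra, so that no single vector has to be typical for two overlapping systems.
\item Estimate the partial transpose by Proposition \ref{crossing}.
\end{enumerate}
Treating the two terms of \eqref{dual} on opposite sides of a product is also a feature of the proof of \eqref{SSA} by Lin, Kim and Hsieh \cite{LKH23}.

Let $\ket{\psi}_{ABCE}$ purify $\rho_{ABC}$, and set $\ket{\Psi}=\ket{\psi}^{\otimes n}$ and $\eta=\delta/2$. We keep the names $A,B,C,E$ for the $n$-fold systems, while all entropies refer to a single copy. For $J\in\{C,AC,E,AE\}$ let $\Pi_J$ be the spectral projector of $\Psi_J$ for the interval $[2^{-n(S(J)+\eta)},2^{-n(S(J)-\eta)}]$. Thus
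\begin{equation}\label{typical}
\Pi_J\leq2^{n(S(J)+\eta)}\,\Psi_J,\qquad \Pi_J\Psi_J\Pi_J\leq2^{-n(S(J)-\eta)}\,\id .
\end{equation}
By Hoeffding's inequality there is a $c>0$ such that, for each of the four choices of $J$,
\begin{equation}\label{tail}
\bigl\|(\id-\Pi_J)\ket{\Psi}\bigr\|^2=\Tr(\id-\Pi_J)\Psi_J\leq2\cdot2^{-2cn}.
\end{equation}
Now define
\begin{equation}
\ket{\phi}=\Pi_C\Pi_{AC}\ket{\Psi},\qquad
\ket{\chi}=\Pi_E\Pi_{AE}\ket{\Psi},\qquad
K=\Tr_{CE}\ket{\phi}\!\bra{\chi}.
\end{equation}
Both vectors have norm at most 1, and by \eqref{tail} both lie within $2\sqrt2\cdot2^{-cn}$ of $\ket{\Psi}$. The partial trace does not increase the trace norm, so
\begin{equation}\label{close}
\bigl\|K-\rho_{AB}^{\otimes n}\bigr\|_1\leq\|\phi-\Psi\|\,\|\chi\|+\|\chi-\Psi\|\leq6\cdot2^{-cn}.
\end{equation}

Take a Schmidt decomposition $\ket{\Psi}=\sum_i\sqrt{p_i}\,\ket{e_i}_{AC}\ket{f_i}_{BE}$. Then $\ket{\phi}=\sum_i\ket{u_i}\ket{v_i}$, where $i$ runs over the indices with $\Pi_{AC}\ket{e_i}=\ket{e_i}$, and
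\begin{equation}
\ket{u_i}=\Pi_C\ket{e_i},\qquad\ket{v_i}=\sqrt{p_i}\,\ket{f_i}.
\end{equation}
In the notation of Proposition \ref{crossing} we have $\Tr V\leq1$ and $U=\Pi_C\Pi_{AC}\Pi_C$. The two bounds in \eqref{typical} yield
\begin{equation}
U_C\leq2^{n(S(AC)+\eta)}\,\Pi_C\Psi_C\Pi_C\leq2^{n(S(A|C)+2\eta)}\,\id .
\end{equation}
Exchanging the roles of $C$ and $E$, we obtain an expansion $\ket{\chi}=\sum_j\ket{w_j}_{BC}\ket{x_j}_{AE}$ with $\Tr W\leq1$ and $X_E\leq2^{n(S(A|E)+2\eta)}\,\id$. Proposition \ref{crossing} and \eqref{dual} now give
\begin{equation}\label{small}
\|K^\Gamma\|_1^2\leq\|U_C\|\,\Tr W\cdot\|X_E\|\,\Tr V\leq2^{n(I(A:B|C)+2\delta)} .
\end{equation}
Finally put $\sigma_n=\frac12(K+K^\dagger)$. The estimates \eqref{close} and \eqref{small} hold for $K^\dagger$ as well as for $K$, and hence for $\sigma_n$.
\end{proof}

We will use the theorem through its dual form. By \eqref{holder}, every operator $T_n$ on $A^nB^n$ with $\|T_n\|\leq1$ obeys
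\begin{equation}\label{test}
\bigl|\Tr T_n\rho_{AB}^{\otimes n}\bigr|\leq6\cdot2^{-cn}+2^{n\left(\frac12I(A:B|C)+\delta\right)}\,\|T_n^\Gamma\| .
\end{equation}
Suitable choices of $T_n$ turn this into statements about a single copy.

\begin{thm}\label{remainder}
Let $\rho_{ABC}$ be any state.
\begin{enumerate}[(i)]
\item $I(A:B|C)\geq2E_\tau(A:B)$. Consequently $\Esq\geq E_\tau$.
\item For every POVM $\{M_k\}$ on $AB$, with outcome probabilities $p_k=\Tr M_k\rho_{AB}$,
\begin{equation}\label{povm}
I(A:B|C)\geq2\sum_{k:\,p_k>0}p_k\log\frac{p_k}{\|M_k^\Gamma\|} .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $T$ be feasible in \eqref{tempered} and take $T_n=T^{\otimes n}$. The left side of \eqref{test} equals 1, and $\|T_n^\Gamma\|=\|T^\Gamma\|^n$. Letting $n\to\infty$ and then $\delta\to0$, we find $\frac12I(A:B|C)+\log\|T^\Gamma\|\geq0$.

(ii) Write $q_k=\|M_k^\Gamma\|$ and let $R$ be the sum in \eqref{povm}. Let $\mathcal{G}_n$ be the set of sequences $(k_1,\ldots,k_n)$ of positive probability for which $\prod_iq_{k_i}\leq2^{-n(R-\delta)}\prod_ip_{k_i}$, and take
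\begin{equation}
T_n=\sum_{(k_1,\ldots,k_n)\in\mathcal{G}_n}M_{k_1}\otimes\cdots\otimes M_{k_n}.
\end{equation}
Then $0\leq T_n\leq\id$, and $\Tr T_n\rho_{AB}^{\otimes n}\to1$ by the law of large numbers. On the other hand $\|T_n^\Gamma\|\leq\sum_{\mathcal{G}_n}\prod_iq_{k_i}\leq2^{-n(R-\delta)}$. So \eqref{test} forces $\frac12I(A:B|C)\geq R-2\delta$, for every $\delta>0$.
\end{proof}

Since $\Esq$ is at most the LOCC entanglement cost \cite{CW04}, part (i) strengthens the lower bound on that cost given in \cite{LR23}. Inequality \eqref{test} also has an operational meaning.

\begin{thm}\label{converse}
Let $r>\Esq(A:B)_\rho$. There is a $\gamma>0$ such that, for all $n$, all integers $m\geq2^{nr}$ and all PPT operations $\Lambda$ from $A^nB^n$ to $\mathbb{C}^m\otimes\mathbb{C}^m$,
\begin{equation}
\Tr\Phi_m\,\Lambda\bigl(\rho_{AB}^{\otimes n}\bigr)\leq7\cdot2^{-\gamma n}.
\end{equation}
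\end{thm}

\begin{proof}
Choose an extension and a $\delta>0$ with $\frac12I(A:B|C)+2\delta\leq r$. The operator $T_n=\Lambda^\dagger(\Phi_m)$ lies between $0$ and $\id$. Let $\tilde\Lambda$ be the channel $X\mapsto\Lambda(X^\Gamma)^\Gamma$. Then $T_n^\Gamma=\tilde\Lambda^\dagger(F/m)$, and as $\tilde\Lambda^\dagger$ is positive and unital, $\|T_n^\Gamma\|\leq1/m$. (This step is from \cite{Rai01}.) Now \eqref{test} gives the claim with $\gamma=\min\{c,\delta\}$.
\end{proof}

For LOCC, the argument of \cite{CW04} shows that above the rate $\Esq$ the fidelity cannot tend to 1. Theorem \ref{converse} shows that it tends to 0 exponentially fast, and that this remains so for PPT operations.

\section{Sharpness and Independence of the Inequalities}\label{independence}

Taking $T=\id$ in \eqref{tempered}, Theorem \ref{remainder}(i) returns \eqref{SSA}. We now show that better choices can give the exact value of $\Esq$, and can exceed earlier remainder terms by an unbounded amount.

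Let $\alpha_d=(\id-F)/(d(d-1))$ be the antisymmetric state. Christandl, Schuch and Winter \cite{CSW12} found an extension of it with conditional mutual information of order $1/d$. For even $d$ their extension turns out to be optimal.

\begin{prop}\label{antisym}
For every $d\geq2$ we have $\Esq(\alpha_d)\geq\log\frac{d+2}{d}$, with equality when $d$ is even.
\end{prop}

\begin{proof}
Let $T=(d\,\id-2F)/(d+2)$, the test which appears in the PPT distillation of $\alpha_d$ \cite{Rai01}. It equals 1 on the antisymmetric subspace and $(d-2)/(d+2)$ on the symmetric one, so it is feasible in \eqref{tempered}. Its partial transpose is $\frac{d}{d+2}(\id-2\Phi_d)$, of norm $d/(d+2)$. Theorem \ref{remainder}(i) gives the lower bound.

For even $d$ we recall the extension from \cite{CSW12}. Take the maximally mixed state on the antisymmetric subspace of $d/2+1$ particles. Let $A$ and $B$ be two of the particles, and $C$ the rest. Any $j$ particles have entropy $\log\binom dj$, and so
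\begin{equation}
I(A:B|C)=2\log\binom{d}{d/2}-\log\binom{d}{d/2-1}-\log\binom{d}{d/2+1}=2\log\frac{d+2}{d}. \qedhere
\end{equation}
\end{proof}

In particular the factor $\frac12$ in Theorem \ref{main} cannot be lowered, even if one considers only states with arbitrarily small conditional mutual information.

Another exact value is that of the two-qutrit state $\omega_3=\frac12(P-\Phi_3)$ of \cite{LR23}, where $P=\sum_i\proj{ii}$. The operator $T=P-\frac32\Phi_3$ used there is feasible, and $T^\Gamma=P-\frac12F$ has norm $\frac12$. Thus $\Esq(\omega_3)\geq1$. Equality holds, because $\omega_3$ is a mixture of the states $(\ket{ii}-\ket{jj})/\sqrt2$ and we may let $C$ record which one occurs.

We turn to generic states. Hayden, Leung and Winter \cite{HLW06} showed that these can have nearly maximal entanglement of formation together with much smaller mutual information. Their squashed entanglement lies between the coherent information and $\frac12I(A:B)$, and we show that it is essentially the latter.

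\begin{thm}\label{generic}
Let $a,b,s$ be positive integers with $a\leq bs$, $b\leq as$ and $ab\geq400s$, and put $D=abs$. Let $\rho_{AB}$ be the reduction to the first two factors of a Haar random pure state on $\mathbb{C}^a\otimes\mathbb{C}^b\otimes\mathbb{C}^s$. With probability at least $1-2e^{-s}-1/D$,
\begin{equation}
\frac12\log\frac{ab}{s}-\log\log D-9\;\leq\;\Esq(A:B)\;\leq\;\frac12I(A:B)\;\leq\;\frac12\log\frac{ab}{s}+1 .
\end{equation}
\end{thm}

\begin{proof}
Put $N=ab$ and
\begin{equation}
x=\sqrt{ab/s}\geq20,\qquad y=\sqrt{as/b}\geq1,\qquad z=\sqrt{bs/a}\geq1,
\end{equation}
so that $a=xy$, $b=xz$, $s=yz$ and $xyz=\sqrt D$. We may write $\rho_{AB}=H/\Tr H$ with $H=GG^\dagger$, where $G$ is an $N\times s$ matrix of independent standard complex Gaussians. We need two estimates on $H$. Both are of a standard kind, and finer versions of the second are in \cite{Aub12,Mon13}.

First we locate the spectrum. For a fixed unit vector $v\in\mathbb{C}^s$, the quantity $\|Gv\|^2$ is a sum of $N$ independent exponential variables of mean 1. By Chernoff's bound, for $0<u\leq1$ it differs from $N$ by more than $uN$ with probability at most $2e^{-Nu^2/4}$. The unit sphere of $\mathbb{C}^s$ has a $\frac14$-net of at most $81^s$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net. Take $u=5/x$ and $\epsilon=2u\leq\frac12$. Except with probability $2\cdot81^se^{-25s/4}\leq2e^{-s}$, we then have $\|G^\dagger G-N\id\|\leq\epsilon N$. In that case
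\begin{equation}\label{spectrum}
H\text{ has rank }s\text{, and its non-zero eigenvalues lie in }[(1-\epsilon)N,(1+\epsilon)N].
\end{equation}

Next we bound $H^\Gamma$. Let $k$ be even, let $\kappa\in S_k$ be a $k$-cycle, and let $\#\pi$ be the number of cycles of a permutation $\pi$. Wick's formula gives
\begin{equation}\label{wick}
\mathbb{E}\,\Tr(H^\Gamma)^k=\sum_{\pi\in S_k}s^{\#\pi}\,a^{\#(\kappa\pi)}\,b^{\#(\kappa^{-1}\pi)} .
\end{equation}
Since $k-\#\pi$ is the least number of transpositions with product $\pi$, any two permutations obey $\#\pi+\#\pi'\leq k+\#(\pi'\pi^{-1})$. Therefore
\begin{equation}
\#\pi+\#(\kappa^{\pm1}\pi)\leq k+1,\qquad\#(\kappa\pi)+\#(\kappa^{-1}\pi)\leq k+2 .
\end{equation}
Each term of \eqref{wick} is thus at most $x^{k+2}y^{k+1}z^{k+1}\leq D^{k/2+1}$. By Markov's inequality, $\|H^\Gamma\|\geq2k\sqrt D$ has probability at most $k!\,D/(2k)^k\leq2^{-k}D$. Choose $k$ even with $2\log D\leq k\leq3\log D$. As $\sqrt D=N/x$, we conclude that except with probability $1/D$,
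\begin{equation}\label{ptnorm}
\|H^\Gamma\|\leq qN,\qquad\text{where }q=\frac{6\log D}{x}.
\end{equation}

Assume now that \eqref{spectrum} and \eqref{ptnorm} hold. Then $\|\rho_{AB}\|\leq3/s$, so $I(A:B)\leq\log(3ab/s)$. Together with the trivial extension this proves the upper bounds.

If $q\geq1$ the claimed lower bound is negative and there is nothing to prove. Otherwise consider the POVM $\{M,\id-M\}$ with $M=H/((1+\epsilon)N)$. We have $\|M^\Gamma\|\leq q$ and $\|\id-M^\Gamma\|\leq2$, while
\begin{equation}
p:=\Tr M\rho_{AB}\geq\frac{1-\epsilon}{1+\epsilon}\geq1-\frac{20}{x}.
\end{equation}
The binary entropy is at most 1, so \eqref{povm} gives, for every extension,
\begin{equation}
\frac12I(A:B|C)\geq p\log\frac1q-2\geq\log\frac1q-\frac{20}{x}\log x-2\geq\log x-\log\log D-\log120-2 .
\end{equation}
In the last step we used that $(\log x)/x$ is decreasing for $x\geq20$. Since $\log120<7$, the proof is complete.
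\end{proof}

Take $a=b=s=d$. Then with high probability $\Esq=\frac12\log d-O(\log\log d)$. By contrast, both coherent informations are at most $\log3$, and the remainder term of \cite{BCY11} is bounded by an absolute constant for every state. So neither of these implies Theorem \ref{remainder}, even up to a constant factor.

Theorem \ref{generic} can also be read as an entropy inequality. For such a typical $\rho_{AB}$, \emph{every} extension, however it is adapted to the state, satisfies
\begin{equation}
I(A:B|C)\geq I(A:B)-2\log\log D-20 .
\end{equation}
Up to the error terms this is the monogamy of mutual information known from holography \cite{HHM13}.

\section{Variants of the Inequalities}\label{variations}

Proposition \ref{crossing} can be applied without any approximation. Let $\phi=\chi=\psi$, and in each of the two Schmidt decompositions share the coefficients equally between the two sides. Then $U=\sqrt{\psi_{AC}}$, $V=\sqrt{\psi_{BE}}$, $W=\sqrt{\psi_{BC}}$ and $X=\sqrt{\psi_{AE}}$, and we obtain a bound on the negativity of the state itself.

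\begin{thm}
For every pure state $\psi_{ABCE}$,
\begin{equation}
\|\psi_{AB}^\Gamma\|_1^2\leq\Tr_{ABC}\bigl(\sqrt{\psi_{AC}}\sqrt{\psi_{BC}}\bigr)\;\Tr_{ABE}\bigl(\sqrt{\psi_{AE}}\sqrt{\psi_{BE}}\bigr).
\end{equation}
\end{thm}

Next we combine Theorem \ref{remainder}(i) with the chain rule $I(A:B_1\ldots B_m)=\sum_iI(A:B_i|B_1\ldots B_{i-1})$, as in the proof that $\Esq$ is monogamous \cite{KW04}. This gives an inequality for each number of parties.

\begin{thm}
For every state on $\{A,B_1,\ldots,B_m\}$,
\begin{equation}
\sum_{i=1}^mE_\tau(A:B_i)\leq\frac12I(A:B_1\ldots B_m)\leq S(A).
\end{equation}
\end{thm}

For a two-outcome measurement with positive partial transpose, \eqref{povm} can be improved. Write $d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

\begin{thm}\label{ppttest}
Let $M$ be an operator on $AB$ with $0\leq M\leq\id$ and $0\leq M^\Gamma\leq q\id$, and suppose that $p=\Tr M\rho_{AB}>q$. Then every extension of $\rho_{AB}$ satisfies
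\begin{equation}
I(A:B|C)\geq2\,d(p\|q)\geq\frac{4}{\ln2}(p-q)^2 .
\end{equation}
\end{thm}

\begin{proof}
Fix $p'\in(q,p)$. Let $T_n$ be the test which measures $\{M,\id-M\}$ on each copy and accepts if the first outcome occurs at least $p'n$ times. Then $\Tr T_n\rho_{AB}^{\otimes n}\to1$. The operator $T_n^\Gamma$ is the same test built from $M^\Gamma$. Each of its eigenvalues is therefore the probability of at least $p'n$ successes in $n$ independent trials, all with success probability at most $q$. By Chernoff's bound $\|T_n^\Gamma\|\leq2^{-nd(p'\|q)}$. Apply \eqref{test} and let $p'\to p$. The second inequality is Pinsker's.
\end{proof}

This covers all two-outcome LOCC measurements, with any number of rounds. The price, compared with \cite{BCY11,LiW14}, is that $q$ must bound the spectrum of $M^\Gamma$ and not just the value of $M$ on separable states. As an example, suppose that $\rho_{AB}^\Gamma$ has a unit eigenvector $\ket v$ with eigenvalue $-\lambda<0$. Then $M=\frac12(\id-\proj{v}^\Gamma)$ has $q=\frac12$ and $p=\frac12(1+\lambda)$, so that $I(A:B|C)\geq\lambda^2/\ln2$.

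Lastly we return to the constraints $I(A:C|B)=I(B:C|A)=0$ of \cite{LW05,CLW12}. When they hold approximately, Theorem \ref{main} applies to each of the pairs $A:C$ and $B:C$. When they hold exactly more is true, namely that $C$ is separable from $A$ and $B$ together. One might hope for a version of Theorem \ref{main} for the cut $AB:C$, but there is none. Our example is the flower state of \cite{HHHO05,CW05}, with one side copied.

\begin{prop}\label{flower}
For every $d$ there is a state with $I(A:C|B)=I(B:C|A)=1$ for which the following holds, $\Gamma$ being the transpose on $C$. If $\|\sigma_n-\rho_{ABC}^{\otimes n}\|_1\leq\frac12$, then $\|\sigma_n^\Gamma\|_1\geq\frac12d^{n/2}$.
\end{prop}

\begin{proof}
Let $\ket{e_1},\ldots,\ket{e_{2d}}$ be the union of two mutually unbiased bases of $\mathbb{C}^d$, and let $\rho_{ABC}$ be the reduction of
\begin{equation}
\ket{\psi}=\frac1{\sqrt{2d}}\sum_{i=1}^{2d}\ket{i}_A\ket{i}_B\ket{i}_C\ket{e_i}_E .
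\end{equation}
Any one or two of $A,B,C$ have entropy $\log 2d$, while $S(ABC)=S(E)=\log d$. So both conditional mutual informations equal 1.

The matrix $g_{ij}=\langle e_j|e_i\rangle$ satisfies $g^2=2g$, and $\rho_{ABC}=\frac1{2d}\sum_{i,j}g_{ij}\ket{iii}\!\bra{jjj}$. Hence $T=\sum_{i\neq j}g_{ij}\ket{iii}\!\bra{jjj}$ has $\|T\|=1$ and $T\rho_{ABC}=\rho_{ABC}$. Its partial transpose $\sum_{i\neq j}g_{ij}\ket{iij}\!\bra{jji}$ has at most one non-zero entry in each row and column, so $\|T^\Gamma\|=\max_{i\neq j}|g_{ij}|=d^{-1/2}$. By \eqref{holder},
\begin{equation}
\tfrac12\leq|\Tr T^{\otimes n}\sigma_n|\leq d^{-n/2}\|\sigma_n^\Gamma\|_1 . \qedhere
\end{equation}
\end{proof}

\section{Discussion}\label{discussion}

We have seen that the conditional mutual information controls the partial transpose of $\rho_{AB}^{\otimes n}$, after an exponentially small change, with the optimal constant and in every finite dimension. This supplies a part of the approximate structure theorem asked for in \cite{LW05}. It does not supply the classical label on which the proofs of \cite{LW05,CLW12} depend, and Proposition \ref{flower} shows that the joint separability behind those proofs is not stable in our sense. We therefore leave open whether their constrained inequalities hold on the closure of the set of entropy vectors, and whether the Zhang--Yeung inequality holds for four quantum systems.

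The operators $\sigma_n$ in Theorem \ref{main} need not be positive, because the ket and the bra are approximated differently. Can they be chosen to be states? This would allow a comparison of $\Esq$ with the regularised Rains bound \cite{Rai01}. The direct approach would use one vector which is typical for both $AC$ and $BC$, and by \cite{Col26} simultaneous typicality is not available in general.

Two narrower questions remain. For odd $d$ the bound of Proposition \ref{antisym} does not meet the upper bound of \cite{CSW12}, and we do not know the value of $\Esq(\alpha_d)$. Also, $\Esq$ bounds the distillable secret key as well as the distillable entanglement. Since states with positive partial transpose can contain key, a counterpart of Theorem \ref{converse} for that task would need a different argument.

\end{document}
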